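# Federated Learning in Massive MIMO Networks With Uncoded Devices: Order-Optimal Convergence for Strongly Convex Losses and Multilevel Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—When weights cross noisy uplink (UL) and downlink (DL) channels without coding, federated averaging has an error floor, and its known $\mathcal O(1/T)$ bounds need a quadratically growing signal-to-noise ratio (SNR). We study smooth, strongly convex losses with $N$ single-antenna users in a Rayleigh-fading massive MIMO cell with known channels. We give a linear scheme whose error is $\mathcal O(1/T)$ at any fixed positive average powers, using $T$ stochastic gradients per user and a proportional number of rounds. We also prove a converse that allows arbitrary processing at the base station (BS) and any uncoded device, meaning one whose processing commutes with rotations of a block. The bounds agree up to an absolute constant for $N\ge2$ equally weighted users with a common gradient noise level, at least $2N$ antennas, condition number $\kappa\ge4$, model size of order at least $N+\log T$, and long enough training. The optimal error contains a term coupling gradient noise with channel noise, and a channel term proportional to $\tilde\kappa\log^2(2N/\tilde\kappa)$, where $\tilde\kappa=\min\{\kappa,N\}$.**

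***Index Terms*—Federated learning, massive MIMO, minimax rate, multilevel Monte Carlo, uncoded transmission.**

## I. Introduction

Federated learning (FL) [2] trains a shared model while the data stay with the users. In a wireless cell, both the model and the users' updates arrive with errors. This paper asks how accurate training can be for a given amount of computation and transmit energy.

Mu, Garg and Ratnarajah [1] studied federated averaging in a massive MIMO cell with both links noisy, building on the error-free analysis of [3]. For $L$-smooth, $\mu$-strongly convex losses, their Theorem 3 bounds the optimality gap by $L\nu/(2(T+\beta_1))$. Here $\nu$ scales with

$$\sum_k\alpha_k^2\sigma_k^2+G^2+W\sigma_z^2/\eta_t^2,$$

where $\sigma_z^2$ is the link noise variance, $W$ is the model size and $\eta_t\propto1/t$ is the learning rate. The bound is $\mathcal O(1/T)$ only if $\sigma_z^2=\mathcal O(t^{-2})$. With a fixed number of local steps, this costs energy of order $T^3$. At fixed SNR, fresh noise keeps the gap after each round at $\mu W\sigma_z^2/2$ or more.

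### A. FL frameworks with imperfect links

*1) Increasing the SNR:* The closest analysis to [1] is that of Wei and Shen [4]. They obtain $\mathcal O(1/T)$ with SNR growing as $t^2$. Uploading model differences lets their UL SNR stay constant, but their DL SNR still grows. Noisy downlinks are also studied in [5], and SNR schedules for non-convex losses in [6].

*2) Changing what is sent:* Zhang and Mou [7] nearly match the error-free rate over physical channels. They use an additional error-free channel for scale information and for periodic model synchronization. Other defenses against link noise include exchanging differences [8] and variance reduction [9].

*3) Fundamental limits:* The lower bounds of [10], [11] treat noisy gradient transmission with exactly delivered query points. For a single bit sent with noisy active feedback, Kim, Lapidoth and Weissman [12] show that the error exponent is roughly proportional to the larger of the two link SNRs. Linear codes for this channel are studied in [13].

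We know of no published matching bounds for strongly convex FL with both links noisy.

### B. Contributions

1) *No error floor at fixed power:* Theorem 3 gives an $\mathcal O(1/T)$ bound for smooth, strongly convex losses with energy of order $T$. It uses no error-free channel, and it bounds the gradients only at the optimum.

2) *Multilevel design:* The BS and each user first agree on reference vectors. Randomly chosen users then receive the model at higher precision and correct the bias of the others.

3) *Matching converse:* Under the conditions in the abstract, Theorem 4 and Corollary 5 determine the minimax error for uncoded devices up to an absolute constant. The converse does not cover devices that quantize or code.

**TABLE I. Guarantees for strongly convex FL with both links noisy**

| Work | Resources for $\mathcal O(1/T)$ | Converse for channel terms |
|---|---|---|
| [1] | UL and DL SNR $\propto t^2$ | – |
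| [4] | DL SNR $\propto t^2$ | – |
| [7] | Additional error-free channel | – |
| This paper | Fixed average powers | Matching, for uncoded devices |

Several tools are borrowed. Randomized multilevel estimation comes from [14], [15], and was applied to biased gradients in [16]. Sending gradients relative to a reference follows [17]. The descent proof uses the inexact oracle of [18] and the averaging of [19]. The converse combines bumps with random signs [20], hiding in high dimension [21], and a change of measure on both links, as in [12].

### Organization

Section II gives the model. Section III develops and analyzes the scheme. Section IV states the converse, and Section V concludes. Proofs are in the appendices.

### Notations

$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a random vector, $\|\mathbf a\|_{L^2}=(\mathbb E\|\mathbf a\|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. The constants in $\mathcal O(\cdot)$ and the threshold $n_0$ may depend on $L,\mu,D,G,\sigma_k,N,N_{BS}$ and the two SNRs. They do not depend on $R$, $T$, $W$ or the particular losses.

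## II. System Model

A BS with $N_{BS}>N$ antennas serves $N$ single-antenna users. The goal is to minimize

$$F(\mathbf w)=\sum_{k=1}^N\alpha_kF_k(\mathbf w),\qquad \alpha_k\ge0,\quad\sum_k\alpha_k=1.$$

The minimizer is $\mathbf w^*$ and the minimum is $F^*$. As in [1], a vector in $\mathbb R^W$ is identified with a block of $\tau=W/2$ complex symbols. The origin is the initial model.

### A. Local training

Training lasts $R$ rounds, after which the BS outputs $\hat{\mathbf w}$. Each user computes at most $T$ stochastic gradients, at query points of its choice, divided among the rounds in any way. We write $n=\min\{R,T\}$.

### B. Uploading and downloading

In round $t$, user $k$ transmits $\mathbf s_t^k\in\mathbb C^\tau$ and the BS transmits $\mathbf S_t\in\mathbb C^{N_{BS}\times\tau}$. The BS and user $k$ receive, respectively,

$$\sum_k\mathbf h_t^k(\mathbf s_t^k)^\top+\mathbf Z_t\qquad\text{and}\qquad(\mathbf h_t^k)^H\mathbf S_t+(\mathbf z_t^k)^\top.\tag{1}$$

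The entries of $\mathbf H_t=[\mathbf h_t^1,\dots,\mathbf h_t^N]$ are $\mathcal{CN}(0,1)$, the noise entries are $\mathcal{CN}(0,\sigma^2)$, and all are independent. The nodes know the channels and share a random seed.

For every admissible problem, a scheme must satisfy

$$\mathbb E\{\|\mathbf s_t^k\|^2\mid\mathbf H_t\}\le\tau P_{UL,t},\qquad\mathbb E\{\|\mathbf S_t\|_F^2\mid\mathbf H_t\}\le\tau P_{DL,t}.\tag{2}$$

The schedules $P_{UL,t}$ and $P_{DL,t}$ are deterministic, with time averages at most $P_{UL}>0$ and $P_{DL}>0$. The total energy, normalized by the noise and multiplied by the array gain, is

$$\Gamma=N_{BS}\,R\,(NP_{UL}+P_{DL})/\sigma^2.\tag{3}$$

### C. Uncoded devices

Given the channels and the seed, a user acts on the blocks it has received and the stochastic gradients it has obtained.

**Definition.** A device is *uncoded* if the following holds for every real orthogonal $\tau\times\tau$ matrix $\mathbf O$. Multiplying all these input vectors by $\mathbf O$ multiplies its query points and transmitted blocks by $\mathbf O$, and leaves its other decisions unchanged.

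This permits local SGD, momentum, control variates, error feedback, normalization and norm clipping. It includes the unquantized schemes of [1], [4]. It excludes coordinatewise nonlinearities and codebooks. The BS is unrestricted.

In the converse, the nodes may also exchange real numbers without error, provided the numbers a user sends are unchanged by $\mathbf O$. Norm reports and the $l_2$-norm scheduling of [1] are therefore covered.

## III. Uplink and Downlink Communication

### A. Uplink and downlink mappings

To upload $\mathbf a_k$, user $k$ transmits $\sqrt{\tau P_{UL}}\,\mathbf a_k$, and the BS applies zero forcing. To download $\mathbf a_1,\dots,\mathbf a_N$, the BS transmits

$$\mathbf S_t=\sqrt{\tau P_{DL}/N}\sum_k\varsigma_k\mathbf f_k\mathbf a_k^\top.$$

Here $\mathbf f_k$ is the normalized $k$th column of $\mathbf H_t(\mathbf H_t^H\mathbf H_t)^{-1}$, and the $\varsigma_k$ are fresh random signs from the seed. Each receiver divides by its known gain. Define

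$$\rho_{UL}=\frac{(N_{BS}-N)P_{UL}}{\sigma^2},\qquad\rho_{DL}=\frac{(N_{BS}-N)P_{DL}}{N\sigma^2},\qquad\rho=\rho_{UL}+\rho_{DL}.$$

To *send $\mathbf a$ at scale $\delta$* over $J$ rounds, the transmitter repeats $\mathbf a/\delta$. The receiver averages the copies and multiplies by $\delta$.

### B. Alignment mapping

Suppose the BS holds $\mathbf x$ and a user holds $\mathbf y$. To *align* them, both are sent at the same scale in the same rounds, and arrive as $\tilde{\mathbf x}$ and $\tilde{\mathbf y}$. With $\lambda=\rho_{UL}/\rho$, the BS and the user form

$$\mathbf x'=(1-\lambda)\mathbf x+\lambda\tilde{\mathbf y},\qquad\mathbf y'=(1-\lambda)\tilde{\mathbf x}+\lambda\mathbf y.\tag{4}$$

**Lemma 1.** *Sending $\mathbf a$ at scale $\delta$ over $J$ rounds delivers $\mathbf a+\delta\mathbf z$, where $\mathbb E\|\mathbf z\|^2$ is $1/(J\rho_{UL})$ on the UL and $1/(J\rho_{DL})$ on the DL. Alignment gives $\mathbf y'-\mathbf x'=\delta\mathbf z$ with $\mathbb E\|\mathbf z\|^2=1/(J\rho)$. In each case $\mathbf z$ has zero mean, is independent of earlier rounds, and is uncorrelated across users.*

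*Constraint (2) holds with constant schedules if every normalized vector $\mathbf a/\delta$ is fixed before its rounds begin and has mean square at most one.*

*Proof:* See Appendix A. ∎

The mismatch after alignment does not depend on the mismatch before it. It is small when either link is good.

### C. Assumptions on the loss function

**Assumption 1** *(Smoothness).* Each $F_k$ is $L$-smooth.

**Assumption 2** *(Convexity).* Each $F_k$ is $\mu$-strongly convex. We put $\kappa=L/\mu$.

**Assumption 3** *(Bounded variance).* Given the query points, the stochastic gradients are independent and unbiased. Those of user $k$ have variance at most $\sigma_k^2$.

**Assumption 4** *(Size at the optimum).* $\|\mathbf w^*\|\le D$ and $\|\nabla F_k(\mathbf w^*)\|\le G$ for all $k$, with $D,G>0$.

Assumptions 1–3 are those of [1]. Assumption 4 replaces the uniform gradient bound and the weight variance used there. All these parameters are known to the scheme.

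### D. Multilevel scheme and its convergence

Fix an integer $0\le M\le\log_2N$, and put

$$m=\lceil n^{1/4}\rceil,\qquad J=\Big\lfloor\frac R{10m}\Big\rfloor,\qquad b=\Big\lfloor\frac T{4m}\Big\rfloor,\qquad\beta=16\kappa,$$

$$\pi_\ell=\frac{1}{5m2^\ell}\Big(\frac1M+2^{(\ell-M)/2}\Big),\qquad1\le\ell\le M.$$

A *slot* is $J$ rounds. Each transmission takes one slot unless stated otherwise, and users are served in parallel.

For user $k$, the BS keeps references $(\mathbf x_k,\mathbf p_k)$ and the user keeps $(\mathbf y_k,\mathbf q_k)$. A *level-$\ell$ probe* at a point $\mathbf w$ has three steps:

- For $\ell=0$, put $(\mathbf x',\mathbf y')=(\mathbf x_k,\mathbf y_k)$. For $\ell\ge1$, obtain a temporary pair $(\mathbf x',\mathbf y')$ by aligning $(\mathbf x_k,\mathbf y_k)$ at scale $2D/\sqrt{m2^\ell}$.
- The BS sends $\mathbf w-\mathbf x'$ at scale $1/m$, and the user adds $\mathbf y'$.
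- The user averages a batch of stochastic gradients at the resulting point $\mathbf v_k^{(\ell)}$.

**Algorithm 1: Multilevel FL with aligned references**

*Stage 1 (coarse training, $2m$ slots).* Starting from the origin, repeat $m$ times:

1. The BS sends its model at scale $3D$.
2. Each user averages $b$ stochastic gradients at the received point and sends the result at scale $2(G+LD)$.
3. The BS takes a gradient step of size $1/L$ with the $\alpha$-weighted sum.

The BS stores its versions of the last model and gradient exchanged as $(\mathbf x_k,\mathbf p_k)$. The user stores its own versions as $(\mathbf y_k,\mathbf q_k)$.

*Stage 2 (alignment, $2m$ slots).* Align $(\mathbf x_k,\mathbf y_k)$ at scale $2D$ and $(\mathbf p_k,\mathbf q_k)$ at scale $2G$, each over $m$ slots. Overwrite the references with the results.

*Stage 3 (fine training, $6m$ slots).* Let $\mathbf w_0$ be the final model of Stage 1. For $j=0,\dots,m-1$:

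1. Each user makes a level-0 probe at $\mathbf w_j$ with batch size $b$, obtaining $\mathbf g_k^{(0)}$.
2. Using the seed, each user independently draws level $\ell$ with probability $\pi_\ell$, and no level otherwise.
3. A user that draws $\ell$ makes fresh probes at levels $\ell$ and $\ell-1$, obtaining $\mathbf g_k^{(\ell)}$ and $\tilde{\mathbf g}_k^{(\ell-1)}$. On its $i$th such occasion, both batches have size $\lceil T/(16i^2)\rceil$. It sets $\mathbf u_k=(\mathbf g_k^{(\ell)}-\tilde{\mathbf g}_k^{(\ell-1)})/\pi_\ell$. The other users set $\mathbf u_k=\mathbf 0$.
4. Each user sends $\mathbf g_k^{(0)}+\mathbf u_k-\mathbf q_k$ at scale $1/m$. The BS adds $\mathbf p_k$ and forms the $\alpha$-weighted sum $\hat{\mathbf g}_j$.
5. The BS sets $\mathbf w_{j+1}=\mathbf w_j-\eta_j\hat{\mathbf g}_j$, with $\eta_j=4/(\mu(j+\beta))$.

*Output:* The average $\hat{\mathbf w}$ of the $\mathbf w_{j+1}$, with weights proportional to $j+\beta-1$.

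The devices only form linear combinations with scalar coefficients, so they are uncoded. Let $\mathbb E_j$ denote expectation given everything before iteration $j$ of Stage 3, and put

$$\varrho^2=\frac{4D^2}{mJ\rho},\qquad\bar{\mathbf d}=\sum_k\alpha_k(\mathbf p_k-\mathbf q_k).$$

**Lemma 2.** *Under Assumptions 1–4 and for $n\ge n_0$,*

$$\hat{\mathbf g}_j=\sum_k\alpha_k\mathbb E_j\nabla F_k(\mathbf v_k^{(M)})+\bar{\mathbf d}+\boldsymbol\zeta_j,\qquad\mathbb E_j\boldsymbol\zeta_j=\mathbf 0,$$

*where*

$$\mathbb E\|\mathbf v_k^{(\ell)}-\mathbf w_j\|^2\le2^{-\ell}\varrho^2+\mathcal O(m^{-5}),\tag{5}$$

$$\mathbb E\|\boldsymbol\zeta_j\|^2\lesssim m\sum_k\alpha_k^2\Big(\frac{2^M\sigma_k^2}{T}+M^2L^2\varrho^2\Big)+\mathcal O(m^{-4}).\tag{6}$$

*Proof:* See Appendix B. ∎

In expectation, every user thus behaves as if its reference had been aligned with $2^M$ times its energy. The price is the variance in (6).

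**Theorem 3.** *Let Assumptions 1–4 hold and $n\ge n_0$. Algorithm 1 uses at most $R$ rounds and $T$ gradients per user, meets (2) with constant schedules, and satisfies*

$$\mathbb EF(\hat{\mathbf w})-F^*\lesssim\frac{2^M\sum_k\alpha_k^2\sigma_k^2}{\mu T}+\frac1{R\rho}\left(\frac{LD^2}{2^M}+\|\boldsymbol\alpha\|^2\,\frac{G^2+M^2L^2D^2}{\mu}\right)+\mathcal O(n^{-5/4}).\tag{7}$$

*Proof:* See Appendix C. ∎

When $R$ is proportional to $T$, the bound is $\mathcal O(1/T)$ at any fixed positive powers. Accuracy $\epsilon$ then costs energy $\mathcal O(\epsilon^{-1})$, compared with order $\epsilon^{-3}$ under the $t^2$ schedules of [1], [4].

## IV. Optimality of the Convergence Rate

In this section, $\alpha_k=1/N$ and $\sigma_k=\sigma_g>0$. With $\tilde\kappa=\min\{\kappa,N\}$, define

$$\Psi=\frac{\sigma_g^2}{\mu NT}+\frac{\sigma_gD\sqrt\kappa}{\sqrt{T\Gamma}}+\frac{G^2}{\mu\Gamma}+\frac{LD^2}{\Gamma}\,\tilde\kappa\log^2\frac{2N}{\tilde\kappa}.\tag{8}$$

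**Theorem 4.** *Let $N\ge2$, $\kappa\ge4$, $n\ge n_0$ and $W\ge C(N+\log T)$, where $C$ is an absolute constant. Every scheme with uncoded devices that meets (2) satisfies*

$$\sup\ \{\mathbb EF(\hat{\mathbf w})-F^*\}\gtrsim\Psi,$$

*where the supremum is over the problems obeying Assumptions 1–4.*

*Proof:* See Appendices D and E. ∎

The proof rests on one observation: a small rotation of an uncoded device's coordinates is hard to detect unless much energy crosses its links. A user with little energy therefore cannot query close to $\mathbf w^*$, and features of its loss near $\mathbf w^*$ stay hidden. Hiding independent features at about $\log(2N/\tilde\kappa)$ scales gives the last term of (8).

**Corollary 5.** *Under the conditions of Theorem 4, with $N_{BS}\ge2N$, the minimax optimality gap over schemes with uncoded devices is $\asymp\Psi$. Algorithm 1 attains it for a suitable $M$.*

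*Proof:* See Appendix F. ∎

Within this setting, the formula has three consequences.

*Transmit power:* The powers enter only through $\Gamma$. No deterministic power schedule improves on constant average power by more than a constant factor. The priority of the DL found in [1] is a property of federated averaging and does not persist for the optimal scheme.

*Number of users:* Fix the per-user SNR $\rho$ and the ratio $T/R$, so that $\Gamma\asymp NR\rho$. For large $N$, the second term of (8) dominates. The optimal coefficient of $1/T$ then falls as $N^{-1/2}$, whereas it falls as $N^{-1}$ with perfect links.

*Conditioning:* For $\kappa\ge N$, the choice $M=0$ is already order-optimal.

*Remark (the device restriction is needed):* Let $N_{BS}\ge N+2$ and $M=0$, and modify Stage 2 as follows. The BS rounds its references to a grid of mesh $h=m^{-3/2}W^{-1/2}$ and sends them, and the user rounds what it receives. A coordinate with noise $z$ is wrong only if $|z|\ge h/2$, and then by at most $2|z|$. Its mean-square mismatch is thus at most $16\,\mathbb Ez^4/h^2$. Since $\mathbb Ez^4=\mathcal O(W^{-2}m^{-8})$, the total is $\mathcal O(m^{-5})$. Appendix C then gives (7) without its middle term. The last three terms of (8) are therefore the cost of using uncoded devices.

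## V. Conclusion

For smooth, strongly convex losses, linear transmission achieves $\mathcal O(1/T)$ convergence at fixed average powers. Under the conditions of Corollary 5, expression (8) is the optimal error for uncoded devices up to an absolute constant.

The guarantees concern long training runs, and the constants in the converse are far from optimized. The scheme assumes full participation and exact channel knowledge. For $M\ge1$ it uses rare high-power transmissions, which (2) permits. The optimal rate under peak power limits, or in small dimension, is not determined here.

## Appendices

### A. Proof of Lemma 1

We use the inverse Wishart mean $\mathbb E(\mathbf H^H\mathbf H)^{-1}=\mathbf I/(N_{BS}-N)$ [22].

In one round, the UL errors are the rows of $(\tau P_{UL})^{-1/2}(\mathbf H^H\mathbf H)^{-1}\mathbf H^H\mathbf Z$. Given $\mathbf H$, they have zero mean and expected Gram matrix $\sigma^2(\mathbf H^H\mathbf H)^{-1}/P_{UL}$. The mean of this matrix is $\mathbf I/\rho_{UL}$.

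For the DL, let $\upsilon_k=[(\mathbf H^H\mathbf H)^{-1}]_{kk}$. Then $(\mathbf h^k)^H\mathbf f_i$ equals $\upsilon_k^{-1/2}$ for $i=k$ and zero otherwise. Given $\mathbf H$, the error of user $k$ has zero mean and mean square $N\sigma^2\upsilon_k/P_{DL}$, whose mean is $1/\rho_{DL}$. Receiver noises are independent, so the DL errors are uncorrelated with one another and with the UL errors.

Repetition divides each variance by $J$. By (4),

$$\mathbf y'-\mathbf x'=\delta\big((1-\lambda)\mathbf z_{DL}-\lambda\mathbf z_{UL}\big),\qquad\frac{(1-\lambda)^2}{\rho_{DL}}+\frac{\lambda^2}{\rho_{UL}}=\frac1\rho.$$

Finally, the random signs remove the cross terms from the DL power, which equals $(\tau P_{DL}/N)\sum_k\mathbb E\|\mathbf a_k/\delta\|^2$ given $\mathbf H$. The UL constraint is immediate. ∎

### B. Proof of Lemma 2

For large $n$, we have $J,b\gtrsim m^3$ and $\varrho^2=\mathcal O(m^{-4})$. A probe queries $\mathbf w_j+(\mathbf y'-\mathbf x')+\mathbf z/m$, with fresh DL noise $\mathbf z$. Lemma 1 gives (5).

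For each $\ell\ge1$, let $\mathbf v_k^{(\ell)}$ and $\tilde{\mathbf v}_k^{(\ell-1)}$ be the points user $k$ would query on drawing $\ell$. They are determined by the past and the link noises of iteration $j$. Conditionally on these, the mean of $\hat{\mathbf g}_j$ is

$$\bar{\mathbf d}+\sum_k\alpha_k\Big[\nabla F_k(\mathbf v_k^{(0)})+\sum_{\ell=1}^M\big(\nabla F_k(\mathbf v_k^{(\ell)})-\nabla F_k(\tilde{\mathbf v}_k^{(\ell-1)})\big)+\frac{\mathbf z_{UL,k}}m\Big].\tag{9}$$

Given the past, $\mathbf v_k^{(\ell)}$ and $\tilde{\mathbf v}_k^{(\ell)}$ have the same law. Hence the sum telescopes under $\mathbb E_j$, which proves the decomposition.

By (5), expression (9) is within $\mathcal O(m^{-2})$ of $\bar{\mathbf d}+\nabla F(\mathbf w_j)$ in $L^2$. Its fluctuation therefore contributes $\mathcal O(m^{-4})$ to $\mathbb E\|\boldsymbol\zeta_j\|^2$.

The remaining randomness consists of levels and batches, which are independent across users. Note that

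$$\sum_\ell m2^\ell\pi_\ell\le1,\qquad\sum_\ell\frac{2^{-\ell}}{\pi_\ell}\le5mM^2,\qquad\sum_\ell\frac1{\pi_\ell}\le18m2^M.\tag{10}$$

The number $i-1$ of a user's earlier selections is binomial with mean at most $1/2$, and is independent of the current draw. Thus $\mathbb Ei^2\le3$, and the expected reciprocal of the batch size is at most $48/T$. By (5), the expected conditional variance of $\mathbf g_k^{(0)}+\mathbf u_k$ is at most

$$\frac{\sigma_k^2}b+\sum_{\ell=1}^M\frac1{\pi_\ell}\Big(6L^22^{-\ell}\varrho^2+\frac{96\sigma_k^2}T+\mathcal O(m^{-5})\Big).$$

Summing with weights $\alpha_k^2$ and using (10) gives (6). ∎

### C. Proof of Theorem 3

*1) Stages 1 and 2.* An exact gradient step of size $1/L$ contracts the distance to $\mathbf w^*$ by the factor $1-1/\kappa$. In Stage 1, the gradient error has $L^2$ norm $\mathcal O(J^{-1/2}+b^{-1/2})=\mathcal O(m^{-3/2})$. By Minkowski's inequality, the $L^2$ distance after $j$ steps is at most

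$$(1-1/\kappa)^jD+\mathcal O(m^{-3/2}).\tag{11}$$

So $\mathbf w_0,\mathbf x_k,\mathbf y_k$ are within $\mathcal O(m^{-3/2})$ of $\mathbf w^*$ in $L^2$, and $\mathbf p_k,\mathbf q_k$ are equally close to $\nabla F_k(\mathbf w^*)$.

Every alignment takes convex combinations and adds noise of size $\mathcal O(m^{-2})$, so it preserves these estimates. By Lemma 1,

$$\mathbb E\|\bar{\mathbf d}\|^2=4G^2\|\boldsymbol\alpha\|^2/(mJ\rho).\tag{12}$$

*2) Stage 3.* For all $\mathbf v,\mathbf w$, Assumptions 1 and 2 give

$$\begin{aligned}F_k(\mathbf w)-F_k(\mathbf w^*)&\le\langle\nabla F_k(\mathbf v),\mathbf w-\mathbf w^*\rangle+\tfrac L2\|\mathbf w-\mathbf v\|^2-\tfrac\mu2\|\mathbf v-\mathbf w^*\|^2\\&\le\langle\nabla F_k(\mathbf v),\mathbf w-\mathbf w^*\rangle+L\|\mathbf w-\mathbf w_j\|^2-\tfrac\mu4\|\mathbf w_j-\mathbf w^*\|^2+2L\|\mathbf v-\mathbf w_j\|^2.\end{aligned}$$

Average $\mathbf v$ over the conditional law of $\mathbf v_k^{(M)}$, and sum with weights $\alpha_k$. By Lemma 2, the gradient becomes $\hat{\mathbf g}_j-\bar{\mathbf d}-\boldsymbol\zeta_j$. The result holds for all $\mathbf w$, so we may take $\mathbf w=\mathbf w_{j+1}$. Now use

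$$\langle\hat{\mathbf g}_j,\mathbf w_{j+1}-\mathbf w^*\rangle=\frac{\|\mathbf w_j-\mathbf w^*\|^2-\|\mathbf w_{j+1}-\mathbf w^*\|^2-\|\mathbf w_{j+1}-\mathbf w_j\|^2}{2\eta_j},$$

$$-\langle\boldsymbol\zeta_j,\mathbf w_{j+1}-\mathbf w_j\rangle\le\eta_j\|\boldsymbol\zeta_j\|^2+\frac{\|\mathbf w_{j+1}-\mathbf w_j\|^2}{4\eta_j},$$

$$-\langle\bar{\mathbf d},\mathbf w_{j+1}-\mathbf w^*\rangle\le\frac{\|\bar{\mathbf d}\|^2}\mu+\frac{F(\mathbf w_{j+1})-F^*}2.$$

Also $\eta_j\le1/(4L)$ and $\mathbb E\langle\boldsymbol\zeta_j,\mathbf w_j-\mathbf w^*\rangle=0$. With $\Delta_j=\mathbb E\|\mathbf w_j-\mathbf w^*\|^2$, we obtain

$$\tfrac12\big(\mathbb EF(\mathbf w_{j+1})-F^*\big)\le\tfrac\mu8\big[(j+\beta-2)\Delta_j-(j+\beta)\Delta_{j+1}\big]+\eta_j\mathbb E\|\boldsymbol\zeta_j\|^2+\Theta,\tag{13}$$

where $\Theta=\mathbb E\|\bar{\mathbf d}\|^2/\mu+2^{1-M}L\varrho^2+\mathcal O(m^{-5})$.

Multiply (13) by $j+\beta-1$ and sum over $j$. The bracket telescopes, and the weights sum to at least $m^2/2$. Convexity gives

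$$\mathbb EF(\hat{\mathbf w})-F^*\lesssim\frac{\mu\beta^2\Delta_0}{m^2}+\frac{\max_j\mathbb E\|\boldsymbol\zeta_j\|^2}{\mu m}+\Theta.$$

The first term is $\mathcal O(m^{-5})=\mathcal O(n^{-5/4})$. Substituting (6), (12) and $mJ\ge R/20$ proves (7).

*3) Budgets.* An iteration of Stage 3 needs two alignment slots, three DL slots and one UL slot. The algorithm thus uses $10mJ\le R$ rounds. For large $n$, the number of gradients per user is at most

$$2mb+2\sum_{i\le m}\lceil T/(16i^2)\rceil\le T/2+\pi^2T/48+2m\le T.$$

It remains to check the power condition of Lemma 1 for large $n$.

- In Stage 1, (11) bounds the $L^2$ norms of models and gradients by $2D+o(1)$ and $G+LD+o(1)$.
- In Stage 2, the corresponding bounds are $D+o(1)$ and $G+o(1)$.
- In a probe alignment, the normalized mean square is at most $\sum_\ell\pi_\ell m2^\ell(D+o(1))^2/(4D^2)\le1$.
- Partial sums of the weighted inequality (13) give $\Delta_j=\mathcal O(m^{-3})$ for every $j$, and Appendix B gives $\mathbb E\|\mathbf u_k\|^2=\mathcal O(m^{-3})$. So each vector sent at scale $1/m$ has normalized mean square $\mathcal O(1/m)$. ∎

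### D. Two tools for the converse

For a set $S$ of users, define the energy on their links by

$$E_S=\frac1{\sigma^2}\sum_t\Big(\Big\|\sum_{k\in S}\mathbf h_t^k(\mathbf s_t^k)^\top\Big\|_F^2+\sum_{k\in S}\|(\mathbf h_t^k)^H\mathbf S_t\|^2\Big).$$

Since $N<N_{BS}$, we have $\mathbb E\|\mathbf H_t\|^2\le C_0N_{BS}$ for an absolute constant $C_0$ [23]. Hence (2) implies

$$\mathbb EE_S\le C_0\tau\Gamma,\qquad\sum_k\mathbb EE_{\{k\}}\le C_0\tau\Gamma.\tag{14}$$

Let $\mathbb P$ be the law of a run. Let $\mathbb P^{\mathbf O}$ be its law when the links of $S$ are *twisted*: before noise is added, their UL blocks are multiplied by $\mathbf O$ and their DL signals by $\mathbf O^{-1}$.

**Lemma 6.** *Suppose the users in $S$ are uncoded and obtain exact gradients, and let $\|\mathbf O-\mathbf I\|\le\varepsilon$.*

*(a) Under $\mathbb P^{\mathbf O}$, multiplying all vectors held by these users by $\mathbf O$ gives an untwisted run in which their losses are $F_k\circ\mathbf O^{-1}$.*

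*(b) Let $\mathcal A$ be an event determined by the run up to a stopping time. Suppose that on $\mathcal A$, the part of $E_S$ accumulated by that time is at most $e$. Then*

$$\mathbb P(\mathcal A)^2\le\exp(2\varepsilon^2e)\,\mathbb P^{\mathbf O}(\mathcal A),$$

*and the same holds with the two laws exchanged.*

*Proof:* Part (a) follows from the definition of an uncoded device, the identity $\nabla(F_k\circ\mathbf O^{-1})(\mathbf{Ov})=\mathbf O\nabla F_k(\mathbf v)$, and the rotation invariance of the noise.

For (b), the two laws differ only in the conditional means of the received blocks. Stack the differences of these means, up to the stopping time, in a vector $\mathbf u$. Each is determined before the corresponding noise is drawn, and $\|\mathbf u\|^2\le\sigma^2\varepsilon^2e$ on $\mathcal A$. With $\mathbf z$ the stacked noise under $\mathbb P^{\mathbf O}$, the likelihood ratio is

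$$Z(\mathbf u)=\exp\big((2\Re\langle\mathbf u,\mathbf z\rangle-\|\mathbf u\|^2)/\sigma^2\big).$$

We have $Z(\mathbf u)^2=Z(2\mathbf u)\exp(2\|\mathbf u\|^2/\sigma^2)$, and successive conditioning gives $\mathbb E^{\mathbf O}Z(2\mathbf u)=1$. Now apply Cauchy–Schwarz to $\mathbb P(\mathcal A)=\mathbb E^{\mathbf O}[Z(\mathbf u)1_{\mathcal A}]$. The argument is symmetric in the two laws. ∎

**Lemma 7.** *Let $\mathbf c\in\mathbb R^p$ and $0<8r\le\|\mathbf c\|$. There are at least $2^{p-1}$ orthogonal matrices $\mathbf O_j$ with $\|\mathbf O_j-\mathbf I\|\le12r/\|\mathbf c\|$ such that the points $\mathbf O_j\mathbf c$ are more than $4r$ apart.*

*Proof:* In the ball of radius $8r$ in $\mathbf c^\perp$, take a maximal set of points more than $4r$ apart. Comparing volumes shows that it has at least $2^{p-1}$ points. Lift each point $\mathbf u$ to

$$\mathbf u+\sqrt{\|\mathbf c\|^2-\|\mathbf u\|^2}\ \mathbf c/\|\mathbf c\|.$$

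The lifts have norm $\|\mathbf c\|$, remain separated, and lie within $\sqrt2\|\mathbf u\|\le12r$ of $\mathbf c$. Take the plane rotations carrying $\mathbf c$ to them. ∎

### E. Proof of Theorem 4

Let $\mathcal R$ be the supremum in the theorem. It suffices to show that $\mathcal R$ dominates each term of (8). The reference vectors of Algorithm 1 play no role here, and their symbols are reused.

*1) Gradient noise.* Give every user the loss $\frac\mu2\|\mathbf w\mp u\mathbf e_1\|^2$, with $u=\sigma_g/(2\mu\sqrt{NT})$ and gradient noise $\mathcal N(0,\sigma_g^2)\mathbf e_1$. Both problems are admissible for large $n$. The divergence between the two runs is at most $1/2$. By Pinsker's inequality, any test of the sign errs with average probability at least $1/4$. Hence

$$\mathcal R\gtrsim V:=\sigma_g^2/(\mu NT).\tag{15}$$

*2) Quadratic losses.* Take $F_k=\frac a2\|\mathbf w-\mathbf c_k\|^2$ with exact gradients, where $\mathbf c_k=\mathbf c\in\mathbb R^\tau$ for $k\in S$. We use two choices:

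- $a=L$, $\|\mathbf c\|=D$, and $S$ contains all users.
- $a=\mu$, $\|\mathbf c\|=G/(2\mu)$ and $|S|=\lfloor N/2\rfloor$. Another $|S|$ users have center $-\mathbf c$, and any remaining user has center $\mathbf 0$.

Set $\varepsilon^2=1/(16C_0\Gamma)$ and $r=\varepsilon\|\mathbf c\|/12$, and apply Lemma 7. Problem $j$ replaces the centers in $S$ by $\mathbf O_j\mathbf c$. These problems are admissible for large $n$, and their minimizers $\mathbf w_j^*$ are more than $4r/3$ apart. The events

$$\mathcal A_j=\{\|\hat{\mathbf w}-\mathbf w_j^*\|\le2r/3,\ E_S\le2C_0\tau\Gamma\}$$

are disjoint, so $\mathbb P(\mathcal A_j)\le2^{1-\tau}$ for some $j$. Lemma 6 bounds the probability of $\mathcal A_j$ in problem $j$ by $(\exp(\tau/4)2^{1-\tau})^{1/2}\le1/4$.

By (14) and Markov's inequality, the error in problem $j$ then exceeds $2r/3$ with probability at least $1/4$. Thus $\mathcal R\gtrsim ar^2$ for both choices, which gives

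$$\mathcal R\gtrsim\frac{LD^2}\Gamma+\frac{G^2}{\mu\Gamma}.\tag{16}$$

*3) Losses with hidden layers.* Fix a smooth function $\chi$ equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. Put

$$\psi(x,\mathbf y)=x\,\chi(x^2+\|\mathbf y\|^2).$$

Its gradient and Hessian are bounded in norm by an absolute constant $C_\psi$. Set

$$a=L/2,\qquad K=2^{20},\qquad\gamma=\min\{1/72,\,1/(2C_\psi)\},\qquad d=\min\{\lfloor\kappa\rfloor,N\}.$$

The second term of (8) equals $\sqrt{V\cdot NLD^2/\Gamma}$. If $N<K/\gamma^2$, then (15) and (16) already prove the theorem. Otherwise, let $M\ge1$ be any integer with

$$dMK^{M-1}\le N,\qquad K^M\le\gamma^2N.\tag{17}$$

For a radius $r$ chosen below, define $r_\ell^2=K^{M-\ell}r^2$ for $0\le\ell\le M$, and $\nu_\ell=MK^{M-\ell}$ for $1\le\ell\le M$. Both choices of $r$ below tend to zero as $n\to\infty$.

*Coordinates and centers.* Write $\mathbf w=(\mathbf x,\mathbf y)$, where $\mathbf x$ consists of the real parts of the first $d$ symbols. Put $p=\tau-d\ge\tau/2$. Identify $\mathbb R^p$ with the real parts of the last $p$ symbols, and fix $\mathbf c\in\mathbb R^p$ of norm $D/2$. Draw independent centers

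$$\mathbf c_{k,\ell}\sim\mathcal N\Big(\mathbf c,\frac{r_\ell^2}{256p}\mathbf I_p\Big),\qquad0\le\ell\le M.$$

Condition on the event $\mathcal G$ that $\|\mathbf c_{k,\ell}-\mathbf c\|\le r_\ell/8$ for all $k,\ell$. By a chi-square tail bound, $\mathcal G$ has probability at least $1-N(M+1)\exp(-p/2)\ge1/2$.

*Signs.* Form $d$ equal groups from $\vartheta N=d\nu_1\lfloor N/(d\nu_1)\rfloor$ users, so that $1/2\le\vartheta\le1$. For each $\ell\ge1$, divide each group into $\nu_\ell$ equal clusters. Give every cluster an independent uniform sign, and let $\omega_{k,\ell}$ be the sign of the level-$\ell$ cluster of user $k$.

*Losses.* A user $k$ in group $i$ has

$$F_k=\frac\mu2\|\mathbf x\|^2+\frac a2\|\mathbf y-\mathbf c_{k,0}\|^2+\frac a2x_i^2+\gamma a\sum_{\ell=1}^M\omega_{k,\ell}\,r_\ell^2\,\psi\Big(\frac{x_i}{r_\ell},\frac{\mathbf y-\mathbf c_{k,\ell}}{r_\ell}\Big).\tag{18}$$

Users outside the groups have only the first two terms. Gradients are exact, except in step 7.

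*Admissibility.* The Hessian of layer $\ell$ vanishes unless $\|(x_i,\mathbf y-\mathbf c)\|\in[3r_\ell/8,9r_\ell/8]$. These intervals are disjoint, so the layers together have Hessian norm at most $a/2$. Since $\kappa\ge4$, Assumptions 1 and 2 hold.

At $\mathbf w^0=(\mathbf 0,\mathbf c)$ we have $\|\nabla F_k(\mathbf w^0)\|\le Lr_0$. Hence $\|\mathbf w^*-\mathbf w^0\|\le\kappa r_0$ and $\|\nabla F_k(\mathbf w^*)\|\le L(1+\kappa)r_0$. So Assumption 4 holds for large $n$.

*4) Reaching a layer costs energy.* Say that user $k$ *reaches* level $\ell$ if it queries a point with $\|\mathbf y-\mathbf c\|\le2r_\ell$. Until then, its layers $\ell,\dots,M$ have no effect. Let $N_\ell$ be the expected number of users that reach level $\ell$. We claim that, for an absolute constant $C_1$,

$$\sum_{\ell=1}^M\frac{N_\ell}{r_\ell^2}\le\frac{C_1\Gamma}{D^2}+\frac1{4r^2}.\tag{19}$$

Fix $k$ and $\ell$, and put $\varepsilon_\ell=24r_\ell/D$ and $e_\ell=p/(16\varepsilon_\ell^2)$. Let $\mathbb Q$ be the law of the run with layers $\ell,\dots,M$ of user $k$ deleted, and without conditioning on $\mathcal G$. Let $\mathcal A$ be the event that user $k$ reaches level $\ell$ while its accumulated link energy is at most $e_\ell$. On $\mathcal G$, the two runs agree until that query. So in the original run, $\mathcal A$ has probability at most $2\mathbb Q(\mathcal A)$.

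Apply Lemma 7 with radius $r_\ell$, and let the matrices act on the last $p$ symbols. A query is within $2r_\ell$ of at most one point $\mathbf O_j\mathbf c$, and there are at most $T$ queries. Thus some $\mathbf O=\mathbf O_j$ satisfies

$$\mathbb Q\{\text{user }k\text{ queries a point with }\|\mathbf y-\mathbf{Oc}\|\le2r_\ell\}\le T2^{1-p}.\tag{20}$$

Define $\mathbb Q'$ by twisting the links of user $k$ by $\mathbf O$ and drawing $\mathbf c_{k,0},\dots,\mathbf c_{k,\ell-1}$ with mean $\mathbf O^{-1}\mathbf c$. By Lemma 6(a), rotating this user's vectors and centers by $\mathbf O$ turns $\mathbb Q'$ into $\mathbb Q$. Therefore (20) gives $\mathbb Q'(\mathcal A)\le T2^{1-p}$.

The likelihood ratio of the shifted centers has second moment

$$\exp\Big(\sum_{h<\ell}\frac{256p\,\|\mathbf c-\mathbf O^{-1}\mathbf c\|^2}{r_h^2}\Big)\le\exp\Big(\frac{2\cdot256\cdot144\,p}K\Big)\le\exp(p/8).$$

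Apply Lemma 6(b) conditionally on the centers, and then Cauchy–Schwarz over the centers. This yields

$$\mathbb Q(\mathcal A)^2\le\exp(p/4)\,\mathbb Q'(\mathcal A)\le2T\exp(-0.44p).$$

By the condition on $W$, the probability of $\mathcal A$ in the original run is at most $1/(8N)$. These events contribute at most $1/(4r^2)$ to the left side of (19).

Outside them, reaching level $\ell$ requires $E_{\{k\}}>e_\ell$. Since the radii are geometric,

$$\sum_\ell r_\ell^{-2}\,1\{E_{\{k\}}>e_\ell\}\lesssim\frac{E_{\{k\}}}{pD^2}.$$

Summing over $k$ and using (14) proves (19).

*5) Unknown signs force an error.* Let $\theta_i$ be the average of $\sum_\ell r_\ell\omega_{k,\ell}$ over group $i$. Then $\mathbb E\theta_i^2=\sum_\ell r_\ell^2/\nu_\ell=r^2$. Suppose that $\hat{\mathbf w}=(\hat{\mathbf x},\hat{\mathbf y})$ is determined by data $\mathcal Y$ satisfying

$$\operatorname{Var}(\theta_i\mid\mathcal Y)\le r^2,\qquad\frac1d\sum_i\mathbb E\operatorname{Var}(\theta_i\mid\mathcal Y)\ge\frac{r^2}2.\tag{21}$$

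We show that $\mathcal R\ge a\gamma^2r^2/128$. We may assume $\mathcal R\le a\gamma^2r^2$.

The function $F$ is $(a/4)$-strongly convex in the norm $\|\mathbf w\|_d^2=\|\mathbf x\|^2/d+\|\mathbf y\|^2$. The squared dual norm of $\nabla F(\mathbf w^0)$ is at most

$$a^2\Big(\frac{\gamma^2}d\sum_i\theta_i^2+\Big\|\frac1N\sum_k\mathbf c_{k,0}-\mathbf c\Big\|^2\Big).$$

By (17), its mean is at most $2a^2\gamma^2r^2$. Strong convexity now gives $\mathbb E\|\mathbf w^*-\mathbf w^0\|_d^2\le32\gamma^2r^2$ and $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_d^2\le8\gamma^2r^2$. Hence $\mathbb E\|\hat{\mathbf w}-\mathbf w^0\|_d^2\le80\gamma^2r^2$.

Call $i$ *central* if $\hat x_i^2+\|\hat{\mathbf y}-\mathbf c\|^2\le r^2/16$. By Markov's inequality, the expected fraction of non-central indices is at most $1280\gamma^2\le1/4$. For central $i$, every layer of group $i$ is linear near $\hat{\mathbf w}$, so

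$$\partial_{x_i}F(\hat{\mathbf w})=\Big(\mu+\frac{\vartheta a}d\Big)\hat x_i+\frac{\vartheta a\gamma}d\,\theta_i.$$

Since $d\le\kappa$, the function $F$ is $(4a/d)$-smooth in $\mathbf x$. Conditioning on $\mathcal Y$ and using (21), we get

$$\mathcal R\ge\frac d{8a}\mathbb E\|\nabla_{\mathbf x}F(\hat{\mathbf w})\|^2\ge\frac{a\gamma^2}{32d}\,\mathbb E\sum_{i\text{ central}}\operatorname{Var}(\theta_i\mid\mathcal Y)\ge\frac{a\gamma^2r^2}{128}.$$

*6) The logarithmic term.* Take the largest $M$ satisfying (17), so that $M\gtrsim\log(2N/d)$. Set

$$r^2=\frac{dM^2D^2}{4C_1\Gamma}.$$

Let $\mathcal Y$ contain all randomness other than the signs. Add to it the sign of each cluster in which some user reaches that cluster's level. The run can be generated by reading each sign only when this happens, so the unread signs remain independent and uniform.

Reading a level-$\ell$ sign removes variance $(r_\ell/\nu_\ell)^2=r^4/(M^2r_\ell^2)$. By (19),

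$$\sum_i\mathbb E\operatorname{Var}(\theta_i\mid\mathcal Y)\ge dr^2-\frac{r^4}{M^2}\sum_\ell\frac{N_\ell}{r_\ell^2}\ge\frac{dr^2}2.$$

Thus (21) holds, and step 5 gives

$$\mathcal R\gtrsim\frac{LD^2}\Gamma\,\tilde\kappa\log^2\frac{2N}{\tilde\kappa}.\tag{22}$$

*7) The coupling term.* If $\kappa\ge N$, this term is at most $V+NLD^2/\Gamma$, so it is covered by (15) and (22). Otherwise $d=\lfloor\kappa\rfloor$. Take $M=1$, so that group $i$ has a single sign $\omega_i$ and $\theta_i=r\omega_i$. Set

$$r^4=\frac{d\sigma_g^2D^2}{4C_1\Gamma Ta^2},\qquad\text{so that}\qquad ar^2\asymp\frac{\sigma_gD\sqrt\kappa}{\sqrt{T\Gamma}}.$$

If $C_1\Gamma r^2/D^2<1/4$, then (16) already gives $\mathcal R\gtrsim ar^2$. Assume the contrary.

Generate each stochastic gradient by replacing $\omega_i$ in (18) with $\omega_i+\sigma_g\xi/(ar)$, for a fresh standard normal $\xi$. This satisfies Assumption 3. The noise vanishes outside the layer, so step 4 applies unchanged and gives $N_1\le2C_1\Gamma r^2/D^2$.

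Let $\mathcal Y$ contain the centers, seed, channels and receiver noises, together with the noisy signs of all queries with $\|\mathbf y-\mathbf c\|\le2r$. Each such query conveys at most $a^2r^2/(2\sigma_g^2)$ nats about the signs. Their expected number is at most $TN_1$. Pinsker's inequality, independence of the signs and the chain rule give

$$\sum_i\mathbb E\big(\mathbb E\{\omega_i\mid\mathcal Y\}\big)^2\le2I(\omega_1,\dots,\omega_d;\mathcal Y)\le\frac{TN_1a^2r^2}{\sigma_g^2}\le\frac d2.$$

Hence (21) holds, and $\mathcal R\gtrsim ar^2$. Together with (15), (16) and (22), this proves the theorem. ∎

### F. Proof of Corollary 5

The lower bound is Theorem 4. For the upper bound, $N_{BS}\ge2N$ gives $NR\rho\asymp\Gamma$. Put $A=LD^2/(R\rho)$ and $V=\sigma_g^2/(\mu NT)$. Choose the largest integer $M$ with

$$2^M\le\max\big\{1,\min\{N/\kappa,\sqrt{A/V}\}\big\}.$$

Then

$$2^MV\le V+\sqrt{AV},\qquad\frac A{2^M}\le\frac{2\tilde\kappa A}N+2\sqrt{AV},\qquad\frac{\kappa AM^2}N\lesssim\frac{\tilde\kappa A}N\log^2\frac{2N}{\tilde\kappa}.$$

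The last inequality uses $M=0$ when $\kappa\ge N$. So the right side of (7) is $\lesssim\Psi+\mathcal O(n^{-5/4})$. Since $1/n=\mathcal O(\Psi)$, the remainder is at most $\Psi$ for $n\ge n_0$. ∎

## References

[1] Y. Mu, N. Garg, and T. Ratnarajah, "Federated learning in massive MIMO 6G networks: Convergence analysis and communication-efficient design," *IEEE Trans. Netw. Sci. Eng.*, 2022.

[2] H. B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," in *Proc. ICLR*, 2020.

[4] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," *IEEE Trans. Cogn. Commun. Netw.*, vol. 8, no. 2, 2022.

[5] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," *IEEE Trans. Wireless Commun.*, vol. 21, 2022.

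[6] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[7] R. Zhang and W. Mou, "Federated learning over physical channels: Adaptive algorithms with near-optimal guarantees," arXiv:2509.02538, 2025.

[8] R. Saha, S. Rini, M. Rao, and A. Goldsmith, "Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences," arXiv:2010.11292, 2020.

[9] S. Zhao and Y. Liu, "Federated learning with heavy-tailed gradient noise and communication noise: A variance-reduction based algorithm," arXiv:2606.22466, 2026.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[11] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

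[12] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," arXiv:0909.4203, 2009.

[13] H. Nam, J. Jang, V. Tripathi, and D. J. Love, "KKTCode: Asymptotically optimal linear codes for noisy feedback AWGN channels," arXiv:2609.32118, 2026.

[14] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, 2008.

[15] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, no. 5, 2015.

[16] Y. Hu, X. Chen, and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," in *Proc. NeurIPS*, 2021.

[17] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

[18] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

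[19] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[20] N. S. Bakhvalov, "On the approximate calculation of multiple integrals," *J. Complexity*, vol. 31, 2015 (Russian original, 1959).

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

[23] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
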